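# Entangled copies can replace quantum control in Hamiltonian learning, but only with an ansatz

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a Hamiltonian to precision $\epsilon$ at the Heisenberg limit requires, in general, experiments with $\Omega(1/\epsilon)$ interleaved controls. In phase estimation, such sequential control can be traded for entanglement among many copies of the system. We determine when this trade is possible if the interactions themselves are unknown. Let $\mathcal C$ be any set of candidate Pauli terms, and allow unlimited copies but only $D$ layers of evolution per experiment. Up to logarithms and factors polynomial in the sparsity, the optimal total evolution time is
$$\frac1\epsilon+\min\Big\{\frac{\Gamma_D(\mathcal C)}{\epsilon},\ \frac1{D\epsilon^2}\Big\},$$
where $\Gamma_D(\mathcal C)$ is an explicit minimax quantity defined on a single copy. It is at most $3^{k/2}$ for $k$-body spin interactions, of order $n$ for quartic interactions of $n$ fermionic modes, and of order $2^{n/2}$ for arbitrary $n$-qubit terms. Thus few-body Hamiltonians can be learned at the Heisenberg limit with no interleaved control. Without an ansatz, unlimited copies do no better than one until $\epsilon$ is exponentially small.

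## I. Introduction

Quantum metrology has two routes to the Heisenberg limit. One probe can pass through the unknown evolution many times, with control operations in between, or many entangled probes can pass through it once. For a single phase, the two routes cost the same total time [2]. Learning a many-body Hamiltonian is a larger task, because one must also discover which interactions are present. The efficient Heisenberg-limited algorithms known to us all act on the system while it evolves.

The first such algorithms assumed locality [3–6]. Hu, Ma, Gong, Ye, Tong, Flammia and Yelin [1] removed this assumption. They learn any Hamiltonian with $M$ Pauli terms in total time $\widetilde O(M^2/\epsilon)$, a bound since improved to $\widetilde O(M/\epsilon)$ [7, 8]. Building on [4], they also show that a protocol with $\mathcal L$ controls per experiment needs time $\Omega(1/(\mathcal L\epsilon^2))$, and they conclude that control is essential. Later work has lengthened the interval between controls [9, 10], studied the control-free case [11, 12], and extended the trade-off to static fields [13] and gate counts [14].

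The trade-off of [1] leaves the second route open. It covers an experiment on $w$ copies by simulating it with swaps [4]. The resulting bound, $\Omega(1/(w\epsilon^2))$, permits Heisenberg scaling once $w\ge1/\epsilon$. The closest results on parallel protocols concern full tomography. Such protocols are optimal for covariant estimation of a unitary [15], and they learn a dense Hamiltonian of unit norm in time $\widetilde O(2^n/\epsilon)$ when $\epsilon\le2^{-3n/2}$ [16]. In local estimation of all the coefficients, they lose a factor of order $2^n$ in variance to sequential protocols [17]. These results do not say whether *entangled copies can replace control in learning a sparse Hamiltonian*.

In this work we answer that question for every ansatz. An *ansatz* is a nonempty set $\mathcal C$ of non-identity $n$-qubit Pauli strings. The unknown Hamiltonian is
$$H=\sum_{P\in\mathcal C\cup\{B\}}\mu_PP,\qquad|\mu_P|\le1,\tag{1}$$
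with at most $M$ nonzero coefficients. Here $B$ is one known *background* string, and complexities refer to the worst choice of $B$. The ansatz-free problem of [1] is the case in which $\mathcal C$ contains every string.

The two tasks that alternate in [1], coefficient learning and structure learning, turn out to behave differently. Coefficient learning can always be done in parallel. Structure learning in parallel has a cost set by the ansatz, and with no ansatz it is inherently sequential, as is quantum search [18].

## II. The learning protocol

An experiment of *depth* $D$ prepares a joint state of any number of copies of the system and of ancillas. It applies at most $D$ layers of evolution, separated by arbitrary known channels, and then measures. In layer $\ell$, copy $i$ evolves under $H$ for a time $\tau_{\ell,i}$. As in [1], each experiment is chosen from the classical outcomes of earlier ones.

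The cost $T$ is the worst-case sum of the times $\tau_{\ell,i}$ over all copies, layers and experiments. Depth $D=1$ means no interleaved control. The model of [1] has one copy and $D=\mathcal L+1$.

Write $\langle P\rangle_\rho=\operatorname{Tr}(\rho P)$ and $\varphi_D(z)=\min\{z^2,Dz\}$. We define the *index* $\Gamma_D(\mathcal C)$ as the unique $\Gamma>0$ with
$$\min_\pi\ \max_\rho\ \mathbb E_{P\sim\pi}\,\varphi_D\big(\Gamma\,|\langle P\rangle_\rho|\big)=1,\tag{2}$$
where $\pi$ is a distribution on $\mathcal C$ and $\rho$ is a state of *one* copy.

**Result 1** (Informal version of Theorem 1). *A depth-$D$ protocol learns every coefficient of (1) to error $\epsilon$ in total time $\widetilde O(M\,\Gamma_D(\mathcal C)/\epsilon)$.*

**Result 2** (Informal version of Theorem 2). *A depth-$D$ protocol with one copy and no ansatz does so in total time $\widetilde O\big(M^2(1/\epsilon+1/(D\epsilon^2))\big)$.*

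Result 2 is a routine combination of Bell sampling [1] with cancellation at a fixed time step [5]. We include it to complete the trade-off. The rest of this section describes the protocol behind Result 1.

### A. A phase gate from one layer

Suppose we hold an estimate $\hat H$, and every coefficient $E_P$ of the residual $E=H-\hat H$ has magnitude at most $\eta$. Conditioned on a register $|x\rangle$, prepare $w$ purified copies of a known state $\rho_x$. Let each evolve for time $t/w$, and afterwards undo the evolution under $\hat H$ and the preparation. For large $w$ the copies are barely disturbed while their phases add, which gives the gate
$$|x\rangle\mapsto e^{-it\operatorname{Tr}(\rho_xE)}|x\rangle.\tag{3}$$
This is the cat-state principle of [2]. The gate costs one layer and total time $t$.

### B. Structure-learning algorithm

As a warm-up, let $E=E_PP$ have one unknown term. Put $\chi_P(Q)=\pm1$ according to whether the strings $P$ and $Q$ commute or anticommute. The vectors $|\chi_P\rangle=2^{-n}\sum_Q\chi_P(Q)|Q\rangle$ form an orthonormal basis. With probe states $Q\rho Q$, the gate (3) acts as
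$$|\chi_I\rangle\mapsto\cos\big(tE_P\langle P\rangle_\rho\big)|\chi_I\rangle-i\sin\big(tE_P\langle P\rangle_\rho\big)|\chi_P\rangle.\tag{4}$$
A measurement in this basis reveals $P$, as in the Bernstein–Vazirani algorithm [19]. This is a parallel form of Bell sampling, slowed by the factor $\langle P\rangle_\rho$.

One state may not detect every candidate. We therefore use the ensemble $(q_a,\rho_a)$ that is optimal in the dual of (2), and start from $|\Omega\rangle=\sum_a\sqrt{q_a}\,|a\rangle|\chi_I\rangle$. Spare depth is spent on amplitude amplification [20]. Many terms are reduced to one by the random isolation of Abbas et al. [8], which we apply to the probe states so that it needs no pulses.

> **Algorithm 1: One structure-learning trial**
>
> **Input:** $\hat H$, $\eta$, $M$, $D$, $\Gamma=\Gamma_D(\mathcal C)$, and the ensemble $(q_a,\rho_a)$.
>
> **Output:** at most one Pauli string.
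>
> 1. Draw $\lceil\log_2M\rceil+1$ uniformly random strings. Let $\mathcal T$ be the twirl over the group they generate. Draw one more uniformly random string $R$.
> 2. Let $O_t$ be the gate (3) with $x=(a,Q)$ and $\rho_x=\mathcal T(Q\rho_aQ)$. Let $O'_t$ be the same gate with $R\rho_xR$ in place of $\rho_x$.
> 3. Put $J=\lceil\log_2\Gamma\rceil+1$. For $j=0,\dots,J-1$, put $m_j=\min\{2^j,\lceil D/2\rceil\}$ and $t_j=4\Gamma/(2^j\eta)$, and repeat the following $\lceil43J2^j/m_j\rceil$ times.
>    - Draw $t\in[0,t_j]$ and $\nu\in\{0,\dots,m_j-1\}$ uniformly.
>    - Prepare $O_t|\Omega\rangle$. Amplify the component orthogonal to $|\chi_I\rangle$ for $\nu$ rounds, using $O'_t$ as the inverse of $O_t$.
>    - Measure the second register in the basis $\{|\chi_P\rangle\}$.
> 4. Return the first outcome other than $I$, if there is one.

### C. Coefficient-learning algorithm

Given a string $P$, apply (3) to a qubit in the state $|+\rangle$, with $\rho_0=I/2^n$, $\rho_1=(I+P)/2^n$ and $t=1/\eta$. The qubit acquires the relative phase $-E_P/\eta\in[-1,1]$. Measuring $Y$ in $O(\log(1/\delta))$ repetitions gives $E_P$ within $\eta/4$, except with probability $\delta$. These experiments have depth one, whatever the weight of $P$.

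### D. Hierarchical learning and total time

We use the hierarchy of [1], with levels $\eta=1,\frac12,\frac14,\dots$. At each level we run $\widetilde O(M)$ trials, estimate the coefficients of $B$ and of the returned strings, and update $\hat H$. A trial costs $\widetilde O(\Gamma/\eta)$, so the last level dominates and $T=\widetilde O(M\Gamma/\epsilon)$.

## III. Applications

Appendix F evaluates the index for four ansätze.

| Ansatz $\mathcal C$ | $\Gamma_D(\mathcal C)$ |
|---|---|
| Strings of weight at most $k$ | at most $3^{k/2}$, with equality if $n\ge(3^k-1)/2$ |
| Even Majorana monomials of degree at most $k$ ($k$ even and fixed) | $\Theta(n^{k/4})$ |
| Stabilizers of $K\le2^{n/6}$ mutually unbiased bases | $\Theta(\sqrt K+K/D)$ |
| All strings | $\Theta(2^{n/2})$ |

**Known or few-body terms.** If the $M$ strings are known, Section II C alone learns them in time $\widetilde O(M/\epsilon)$ without control. If they are unknown but have weight at most $k$, time $\widetilde O(3^{k/2}M/\epsilon)$ suffices without control, independently of $n$. A single product state then serves as the ensemble, so the circuits have size $\mathrm{poly}(n,M,3^k,1/\epsilon)$.

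**Fermions.** With sequential control, fermions are no harder than spins [1]. Without control they are harder. At fixed sparsity, unknown quartic interactions among $n$ modes cost $\widetilde\Theta(\min\{n/\epsilon,1/\epsilon^2\})$, while four-body spin interactions cost $\widetilde\Theta(1/\epsilon)$.

**Depth within the Heisenberg regime.** For the third ansatz and $\epsilon\le1/K$, the optimal time at fixed sparsity is $\widetilde\Theta((\sqrt K+K/D)/\epsilon)$. Control is not needed for the $1/\epsilon$ scaling here, but it lowers the prefactor quadratically.

**No ansatz.** If $n\ge2\log_2(1/\epsilon)$, the optimal time at fixed sparsity is $\widetilde\Theta(1/\epsilon+1/(D\epsilon^2))$, and one copy attains it. So the bound of [1] is tight, and it holds even when each layer may contain arbitrarily many copies.

## IV. Trade-off between total evolution time, depth and ansatz

**Result 3** (Informal version of Theorem 3). *For every ansatz, every depth-$D$ protocol with any number of copies needs*
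$$T=\Omega\Big(\frac1\epsilon+\min\Big\{\frac{\Gamma_D(\mathcal C)}\epsilon,\frac1{D\epsilon^2}\Big\}\Big),$$
*already for Hamiltonians with two terms.*

The hard instance hides a weak term $P$ behind a strong background that anticommutes with it. The background stops the signal from accumulating on any one copy. A layer then acts essentially as a collective rotation $\bigotimes_ie^{-i\theta_iP}$, with small angles and an unknown axis. The main step is to bound the response of an *arbitrary* entangled state to this rotation. We show that, up to shot noise, it is governed by the phases that product states acquire. The error has no dependence on the dimension.

The index interpolates between two simpler quantities,
$$\gamma=\min_\pi\max_\rho\mathbb E_\pi|\langle P\rangle_\rho|,\qquad\Delta=\min_\pi\max_\rho\mathbb E_\pi\langle P\rangle_\rho^2.\tag{5}$$
Namely, $\Gamma_1=\Theta(1/\gamma)$, while $\Gamma_D=\Delta^{-1/2}$ for large $D$. The quantity $\Delta$ is the weighted commutation index, which governs Pauli shadow tomography without quantum memory [21, 22].

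Fisher information, the tool of [1, 4, 17], is a second moment and misses the difference between these two. For the third ansatz above, a superposition of $K$ branches, each holding many copies of one basis state, has Fisher information of order $t^2/K$ for every candidate. This suggests that $T\approx\sqrt K/\epsilon$ is possible without control. The true cost is $K/\epsilon$.

## V. Outlook

At fixed sparsity, our bounds match up to logarithms in $1/\epsilon$, uniformly in the system size, the depth and the ansatz. They do not determine the dependence on $M$.

Theorem 1 uses a number of copies nearly linear in $1/\epsilon$. At constant depth this is in general unavoidable, by [1] and the swap simulation. We have not optimized its dependence on $M$ and $\Gamma$. We have also assumed noiseless operations. Cat states are fragile, and it would be useful to know how much of the parallel advantage survives errors on each copy.

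## Appendix A: Notations

Put $d=2^n$. We write $\|A\|$ for the operator norm and $\|A\|_p=(\operatorname{Tr}|A|^p/d)^{1/p}$ for normalized Schatten norms. Throughout, $M\ge2$ and $0<\epsilon\le1/6$. A protocol *learns* $H$ if it outputs $\hat\mu$ with $\|\hat\mu-\mu\|_\infty\le\epsilon$ with probability at least $2/3$. The notation $\widetilde O$ hides factors polylogarithmic in $M$, $\Gamma$ and $1/\epsilon$.

Let $\Phi(\Gamma)$ be the left side of (2). It is continuous, it is positive for $\Gamma>0$, and it satisfies $\Phi(\Gamma)\le\Gamma^2$ and $\Phi(c\Gamma)\ge c\,\Phi(\Gamma)$ for $c\ge1$. Hence (2) has a unique solution, and this solution is at least $1$. By the minimax theorem and Carathéodory's theorem, there is a finite ensemble with
$$\sum_aq_a\,\varphi_D\big(\Gamma|\langle P\rangle_{\rho_a}|\big)\ge1\qquad\text{for all }P\in\mathcal C.\tag{6}$$

## Appendix B: Main results

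Write $\Gamma=\Gamma_D(\mathcal C)$. All constants in this appendix are absolute.

**Theorem 1** (Many-copy algorithm). *For every $\mathcal C$, $B$ and $D\ge1$, there is a depth-$D$ protocol that learns every $M$-sparse Hamiltonian (1) in total time*
$$T=O(M\Gamma\Lambda^3/\epsilon),\qquad\Lambda=\log\big(M\Gamma\log(1/\epsilon)\big).$$
*It uses only forward evolution, on $\widetilde O(M^4\Gamma^4/\epsilon)$ copies.*

**Theorem 2** (Single-copy algorithm). *For every $D\ge1$, there is a depth-$D$ protocol with one copy and ancillas that learns every $M$-sparse Hamiltonian (1), without knowing $\mathcal C$, in total time $\widetilde O\big(M^2(1/\epsilon+1/(D\epsilon^2))\big)$.*

**Theorem 3** (Lower bound). *For every $\mathcal C$ and $D\ge1$, there is a string $B$ such that any depth-$D$ protocol that learns every $2$-sparse Hamiltonian (1) has*
$$T=\Omega\big(1/\epsilon+\min\{\Gamma/\epsilon,\ 1/(D\epsilon^2)\}\big).$$
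*The protocol may be adaptive and biased, and may use any number of copies and ancillas.*

Using Theorem 1 when $\Gamma\le1/(D\epsilon)$, and Theorem 2 otherwise, matches Theorem 3 within a factor $M^2\,\mathrm{polylog}(M/\epsilon)$.

## Appendix C: The many-copy algorithm

### 1. One level of the hierarchy

At level $\eta\le1$ we maintain three properties: $\operatorname{supp}\hat H\subseteq\operatorname{supp}H$, all $|\hat\mu_P|\le1$, and all $|E_P|\le\eta$. They hold for $\hat H=0$ and $\eta=1$.

Suppose we find a list containing every $P$ with $|E_P|>\eta/2$, and estimate each listed $E_P$ within $\eta/4$. Whenever an estimate exceeds $\eta/4$ in magnitude, we add it to $\hat\mu_P$ and clip the result to $[-1,1]$. Such a string has $E_P\ne0$, so it lies in $\operatorname{supp}H$. Every other string has $|E_P|\le\eta/2$. The three properties therefore hold at level $\eta/2$.

There are $\lceil\log_2(1/\epsilon)\rceil$ levels. Each has three possible sources of failure: the list, the estimates and the gate errors. We allow each source probability $\delta=1/(9\lceil\log_2(1/\epsilon)\rceil)$.

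Let $W(\tau)=e^{i\hat H\tau}e^{-iH\tau}$. Then $W'=-ie^{i\hat H\tau}Ee^{-iH\tau}$ and $W''=e^{i\hat H\tau}(\hat HE-EH)e^{-iH\tau}$. Each of $H$, $\hat H$ and $E/\eta$ has operator norm at most $M$ and $2$-norm at most $\sqrt M$. Taylor's theorem and Hölder's inequality give
$$\|W-I+i\tau E\|\le\tau^2M^2\eta,\qquad\|W-I+i\tau E\|_1\le\tau^2M\eta,\qquad\|W-I\|_2\le\tau\sqrt M\,\eta.\tag{7}$$

### 2. The phase gate

**Lemma 4.** *One layer on $w$ copies, of total time $t$, implements (3) and restores its work registers, up to error $tM\sqrt{3\eta/w}$ in norm on every unit input.*

*Proof.* Let $\tau=t/w$, and let $\psi_x$ purify $\rho_x$. By (7),
$$\big|\langle\psi_x|W|\psi_x\rangle-e^{-i\tau\operatorname{Tr}(\rho_xE)}\big|\le\tau^2M^2\eta+\tfrac12\tau^2M^2\eta^2\le\tfrac32\tau^2M^2\eta.$$
Both numbers lie in the unit disc, so their $w$-th powers differ by at most $3t^2M^2\eta/(2w)$. Hence
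$$\big\|(W\psi_x)^{\otimes w}-e^{-it\operatorname{Tr}(\rho_xE)}\psi_x^{\otimes w}\big\|^2\le3t^2M^2\eta/w.$$
Branches with different $x$ are orthogonal, so the bound extends to superpositions. ∎

### 3. Analysis of a trial

We use a form of the averaging estimate of [20].

**Lemma 5.** *If $\vartheta\in[0,\pi/2]$ and $\nu$ is uniform on $\{0,\dots,m-1\}$, then $\mathbb E\sin^2((2\nu+1)\vartheta)\ge\frac14\min\{1,m^2\sin^2\vartheta\}$.*

*Proof.* For $\vartheta\le\pi/(4m)$, use $\sin x\ge2x/\pi$ on $[0,\pi/2]$ and $\mathbb E(2\nu+1)^2\ge m^2$. The case $\vartheta=\pi/2$ is trivial. Otherwise, write the mean as $\frac12-\frac{\sin4m\vartheta}{4m\sin2\vartheta}$. If $\vartheta\le\pi/2-\pi/(4m)$, then $\sin2\vartheta\ge1/m$. For larger $\vartheta$ we have $\sin4m\vartheta\le0$. In both cases the mean is at least $1/4$. ∎

**Lemma 6.** *Algorithm 1 has depth at most $D$, uses $O(J\Gamma)$ phase gates, and has total time $O(J^2\Gamma/\eta)$. With exact gates, it returns any given $P\in\mathcal C$ with $|E_P|>\eta/2$ with probability at least $1/(32M)$.*

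*Proof.* An experiment at scale $j$ uses $2\nu+1\le2m_j-1\le D$ gates. Scale $j$ therefore uses $O(J2^j)$ gates, each of time at most $t_j$. Summing over $j$ gives the resource bounds.

*Isolation.* Let $r=\lceil\log_2M\rceil+1$. The twirl keeps the terms that commute with all $r$ random strings. A given term survives with probability $2^{-r}$, and two distinct terms both survive with probability $4^{-r}$. So $\mathcal T(E)=E_PP$ with probability at least $2^{-r}(1-M2^{-r})\ge1/(8M)$. Independently, $R$ anticommutes with $P$ with probability $1/2$. Condition on both events. It remains to show that $P$ is returned with probability at least $1/2$.

*Amplification.* Put $y_a=\langle P\rangle_{\rho_a}$. Now $\operatorname{Tr}(\rho_xE)=\chi_P(Q)E_Py_a$, and conjugation by $R$ flips its sign, so $O'_t=O_t^{-1}$. By (4), each experiment returns $I$ or $P$. It returns $P$ with probability $\sin^2((2\nu+1)\vartheta)$, where
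$$\sin^2\vartheta=\sum_aq_a\sin^2(tE_Py_a).\tag{8}$$

*Choice of scale.* Indices with $\Gamma|y_a|\le1/2$ contribute at most $1/4$ to (6). So for some $j\in\{0,\dots,J-1\}$, the indices with $2^{j-1}<\Gamma|y_a|\le2^j$ have total weight $f$ satisfying $f\varphi_D(2^j)\ge3/(4J)$. Since $\varphi_D(2^j)\le2^{j+1}m_j$,
$$f\ge\frac{3}{8J2^jm_j}.$$

For these indices, $|t_jE_Py_a|\ge1$. The mean of $\sin^2(\omega t)$ over $[0,t_j]$ is $\frac12-\frac{\sin2\omega t_j}{4\omega t_j}$, which is at least $1/4$ when $|\omega t_j|\ge1$. Their contribution $p_t$ to (8) thus satisfies $0\le p_t\le f$ and $\mathbb E_t\,p_t\ge f/4$. Moreover, $\min\{1,m_j^2p_t\}\ge(p_t/f)\min\{1,m_j^2f\}$. By Lemma 5, an experiment at scale $j$ returns $P$ with probability at least
$$\tfrac1{16}\min\{1,m_j^2f\}\ge\frac{3m_j}{128J2^j}.$$
At least one of the $\lceil43J2^j/m_j\rceil$ independent repetitions succeeds with probability at least $1-1/e$. ∎

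### 4. Proof of Theorem 1

Run $\lceil32M\ln(M/\delta)\rceil=O(M\Lambda)$ trials, and add $B$ to the returned strings. By Lemma 6, with exact gates this list contains every $P$ with $|E_P|>\eta/2$, except with probability $\delta$. Estimate each listed coefficient as in Section II C, with $O(\Lambda)$ repetitions. All the estimates are then within $\eta/4$, except with probability $\delta$.

The level costs $O(M\Gamma\Lambda^3/\eta)$. Summing over the levels, all of which have $\eta>\epsilon$, gives the stated time.

A level uses $N=O(M\Gamma\Lambda^2)$ gates, each with $t\le4\Gamma/\eta$. Take $w=\lceil48M^2\Gamma^2N^2/(\eta\delta^2)\rceil=\widetilde O(M^4\Gamma^4/\epsilon)$. By Lemma 4, each gate has error at most $\delta/N$. The gate errors therefore change the outcome distribution of the level by at most $\delta$ in total variation. ∎

## Appendix D: The single-copy algorithm

*Proof of Theorem 2.* We use the hierarchy of Appendix C 1. Put $\tau=1/(30M)$, $r=\min\{D,1/\eta\}$ and $t=r\tau$. The unitary $V=W(\tau)^r$ takes $r\le D$ layers. We have
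$$V-I-r(W-I)=\sum_{l=0}^{r-1}(W^l-I)(W-I).$$
Together with (7) and $t\eta\le\tau$, this gives
$$\|V-I+itE\|_1\le t\tau M\eta+\tfrac12t^2M\eta^2\le t\eta/20.$$
Write $V=\sum_Pc_PP$. Then $|c_I-1|\le t\eta/20$, and $|c_P+itE_P|\le t\eta/20$ for $P\ne I$.

Applying $V$ to half of $n$ Bell pairs gives the state $\sum_Pc_P|P\rangle$ in the Bell basis. A string with $|E_P|>\eta/2$ is observed with probability at least $(t\eta)^2/5$. All non-identity outcomes together have probability at most $\|V-I\|_2^2\le M(t\eta)^2$. By the Chernoff bound, $O(\log(M/\delta)/(t\eta)^2)$ samples yield a list of $O(M\log(M/\delta))$ strings that contains all the required ones, except with probability $\delta$. We abort if the list is longer.

For each listed $P$, measure $\frac i2(|I\rangle\langle P|-|P\rangle\langle I|)$ on the same state. Its mean is $-\operatorname{Im}(\bar c_Ic_P)$, which is within $t\eta/10$ of $tE_P$. So $\widetilde O(1/(t\eta)^2)$ repetitions give $E_P$ within $\eta/4$.

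The level costs $\widetilde O(M/(t\eta^2))=\widetilde O\big(M^2(1/\eta+1/(D\eta^2))\big)$. Summing over the levels proves the theorem. ∎

## Appendix E: Proof of the trade-off

### 1. Eigenvalues of averaged product unitaries

The next proof picks the product state of largest overlap with an eigenvector. We take this idea from Jeronimo, Wu and Xu [23], who combine it with first- and second-order optimality conditions to prove de Finetti theorems. Our operator acts on all the copies at once and need not be symmetric under permutations, so we control all orders with the maximum modulus principle.

**Lemma 7.** *Let $U=U_1\otimes\dots\otimes U_w$ be a random product unitary on finite-dimensional spaces, with arbitrarily correlated factors. For every eigenvalue $\lambda$ of $\mathbb EU$ there are unit vectors $u_i$ such that*
$$\Big|\lambda-\mathbb E\prod_i\langle u_i|U_i|u_i\rangle\Big|\le2\,\mathbb E\sum_i\big(1-|\langle u_i|U_i|u_i\rangle|^2\big).$$

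*Proof.* Let $\langle\Psi|$ be a left eigenvector for $\lambda$. Let $u=\bigotimes_iu_i$ maximize $|\langle\Psi|u\rangle|$ over products of unit vectors. The maximum is positive, so we may rescale $\Psi$ to make $\langle\Psi|u\rangle=1$. Then
$$|\langle\Psi|x_1\otimes\dots\otimes x_w\rangle|\le\prod_i\|x_i\|\qquad\text{for all }x_1,\dots,x_w.\tag{9}$$

Fix a value of $U$. Write $U_iu_i=a_iu_i+v_i$ with $v_i\perp u_i$, and put $\sigma=\sum_i\|v_i\|^2=\sum_i(1-|a_i|^2)$. Consider the polynomial
$$g(z)=\Big\langle\Psi\Big|\bigotimes_i(a_iu_i+zv_i)\Big\rangle.$$
It has $g(0)=\prod_ia_i$ and $g(1)=\langle\Psi|U|u\rangle$.

Let $b_i$ be the overlap of $\Psi$ with $u$ after $u_i$ is replaced by $v_i$. By (9), $|1+zb_i|^2\le1+|z|^2\|v_i\|^2$ for all complex $z$. This forces $b_i=0$, and so $g'(0)=0$.

Suppose $\sigma>0$. On the circle $|z|^2=1+2/\sigma$, (9) gives
$$|g(z)|\le\prod_i\big(1+2\|v_i\|^2/\sigma\big)^{1/2}\le e.$$
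The maximum modulus principle, applied to the polynomial $(g(z)-g(0))/z^2$, now gives
$$|g(1)-g(0)|\le\frac{e+1}{1+2/\sigma}\le2\sigma.$$
The bound $|g(1)-g(0)|\le2\sigma$ is trivial when $\sigma=0$. Average it over $U$, and use $\mathbb E\,g(1)=\lambda$. ∎

### 2. One layer

Take an optimal distribution in (2). A uniformly random string anticommutes with each candidate with probability $1/2$. Hence some $B$ anticommutes with candidates of total probability at least $1/2$. Fix this $B$, and let $\pi$ be the distribution conditioned on anticommuting with it. Then
$$\mathbb E_\pi\,\varphi_D(\Gamma|\langle P\rangle_\rho|)\le2\qquad\text{for every state }\rho.\tag{10}$$

**Lemma 8.** *Let $S_P=\sum_i\theta_iP^{(i)}$, where the $\theta_i$ are real and $P^{(i)}$ acts on copy $i$. Put $s=\sum_i|\theta_i|$. For every unit vector $\xi$ of the copies and ancillas,*
$$\mathbb E_\pi\big\|(e^{-iS_P}-I)\xi\big\|^2\le\frac{2s^2}{\Gamma^2}+\frac{4s}{D\Gamma}+5\sum_i\theta_i^2.$$

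*Proof.* We may assume $s>0$. The left side is at most $2(1-\lambda)$, where $\lambda$ is the least eigenvalue of $\mathbb E_\pi\cos S_P$. Apply Lemma 7 to $U=e^{\pm iS_P}$, with a uniformly random sign.

Put $y_i=\langle u_i|P|u_i\rangle$ and $a_i=\cos\theta_i\pm iy_i\sin\theta_i$. Then $1-|a_i|^2\le\theta_i^2$. In the state $u_i$, the operator $P-y_i$ has mean zero and variance at most one, so $|a_i-e^{\pm i\theta_iy_i}|\le\theta_i^2/2$. Therefore
$$2(1-\lambda)\le2\,\mathbb E_\pi\Big[1-\cos\sum_i\theta_iy_i\Big]+5\sum_i\theta_i^2.$$

Let $\rho_i=|u_i\rangle\langle u_i|$ if $\theta_i\ge0$, and $\rho_i=B|u_i\rangle\langle u_i|B$ otherwise. The state $\rho=\sum_i|\theta_i|\rho_i/s$ does not depend on $P$. Since $BPB=-P$, it satisfies $\sum_i\theta_iy_i=s\langle P\rangle_\rho$. For $y=|\langle P\rangle_\rho|$,
$$2(1-\cos sy)\le\min\{s^2y^2,\,2sy\}\le\Big(\frac{s^2}{\Gamma^2}+\frac{2s}{D\Gamma}\Big)\varphi_D(\Gamma y).$$
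Now apply (10). ∎

### 3. One experiment

Put $\alpha=3\epsilon$. The hard instances are
$$H_0=B,\qquad H_P=\sqrt{1-\alpha^2}\,B+\alpha P,\quad P\sim\pi.$$
For a fixed experiment, let $p_0$ and $p_P$ be the corresponding outcome distributions, and let $h_P=1-\sum_o\sqrt{p_0(o)p_P(o)}$.

**Lemma 9.** *An experiment of depth $D$ and total time $t$ satisfies $\mathbb E_\pi h_P\le\kappa t$, where $\kappa=\min\{2\alpha,\ 9(\alpha/\Gamma+D\alpha^2)\}$.*

*Proof.* Purify the input and the control channels. Let $\psi_0$ and $\psi_P$ be the final vectors. Monotonicity of the fidelity gives $h_P\le\frac12\|\psi_P-\psi_0\|^2$. Since $\|H_P-H_0\|\le2\alpha$, we obtain $h_P\le\min\{1,2\alpha^2t^2\}\le2\alpha t$.

For the other bound, put $\theta=\alpha\sin\tau$ and $\beta=1-\sqrt{1-\alpha^2}\le\alpha^2$. Because $H_P^2=I$ and $BP=-PB$,
$$e^{-iH_P\tau}=e^{-iB\tau}-i\theta P+i\beta\sin\tau\,B,$$
$$e^{-iB\tau/2}e^{-i\theta P}e^{-iB\tau/2}=\cos\theta\,e^{-iB\tau}-i\sin\theta\,P.$$
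These unitaries differ in norm by at most $\theta^2/2+|\theta|^3/6+\beta|\sin\tau|\le2\alpha^2\tau$. Replace the first by the second on every copy and in every layer. This moves $\psi_P$ by at most $2\alpha^2t$.

The modified experiment is the experiment for $H_0$, with a rotation $e^{-iS_{P,\ell}}$ inserted in the middle of each layer $\ell$. If the layer has total time $t_\ell$, its angles satisfy $\sum_i|\theta_i|\le\alpha t_\ell$ and $\sum_i\theta_i^2\le\alpha^2t_\ell$. By the hybrid argument [24], the modified final vector is within $\sum_\ell\|(e^{-iS_{P,\ell}}-I)\xi_\ell\|$ of $\psi_0$. Here $\xi_\ell$ is the mid-layer state under $H_0$, which does not depend on $P$.

Put $x=(\alpha/\Gamma+D\alpha^2)t$. Minkowski's inequality, Lemma 8 and $\sum_\ell\sqrt{t_\ell}\le\sqrt{Dt}$ give
$$\big(\mathbb E_\pi\|\psi_P-\psi_0\|^2\big)^{1/2}\le2\alpha^2t+\frac{\sqrt2\,\alpha t}\Gamma+\sqrt{\frac{4\alpha t}\Gamma+5D\alpha^2t}\le2x+\sqrt{5x}.$$
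For $x\le1$, this gives $\mathbb E_\pi h_P\le\frac12(2+\sqrt5)^2x\le9x$. For $x>1$, the bound $\mathbb E_\pi h_P\le9x$ is trivial. ∎

### 4. Proof of Theorem 3

We represent the protocol by a learning tree, as in [1], with internal randomness treated as experiments of zero duration. The following stopping argument is a form of the approximate subadditivity of squared Hellinger distance [25].

Fix $P$. Let $X_P$ be the sum of $h_P$ over the experiments on the path taken. Prune the tree by stopping just before any experiment that would bring this sum above $1/72$. Under $H_0$, Markov's inequality bounds the probability of stopping by $72\,\mathbb E_0X_P$.

Consider the affinity $\sum\sqrt{p_0p_P}$ of the two leaf distributions below a node. It is at least $1-h_P$ times the least affinity among the children of that node. By induction, the pruned tree has affinity at least $1-1/72$. Its two leaf distributions are therefore within $\sqrt{2/72}=1/6$ in total variation.

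The event $|\hat\mu_P|\le\epsilon$ has probability at least $2/3$ under $H_0$ and at most $1/3$ under $H_P$. Restricting it to paths that are not stopped gives
$$\tfrac13\ge\tfrac23-72\,\mathbb E_0X_P-\tfrac16,$$
so $\mathbb E_0X_P\ge1/432$.

The distribution of the path under $H_0$ does not depend on $P$. Averaging over $P\sim\pi$ and applying Lemma 9 at each node yields $\kappa T\ge1/432$. This gives both $T=\Omega(1/\epsilon)$ and $T=\Omega(\min\{\Gamma/\epsilon,1/(D\epsilon^2)\})$. ∎

## Appendix F: Evaluation of the index

We have $z-\frac14\le\varphi_D(z)=\min\{z^2,Dz\}$ for $z\ge0$. With the definitions (5), this gives
$$\max\Big\{\frac1{\sqrt\Delta},\frac1{D\gamma}\Big\}\le\Gamma_D\le\frac5{4\gamma}.\tag{11}$$
If $D\ge\Delta^{-1/2}$, only the quadratic branch of $\varphi_D$ occurs at $\Gamma=\Delta^{-1/2}$, so $\Gamma_D=\Delta^{-1/2}$. Also, if one state has $|\langle P\rangle_\rho|\ge c$ for all $P\in\mathcal C$, then $\Gamma_D\le1/c$.

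**Strings of weight at most $k$.** The product state with Bloch vectors $(1,1,1)/\sqrt3$ has $|\langle P\rangle|\ge3^{-k/2}$ for every candidate. If $n\ge(3^k-1)/2$, the root-to-leaf paths of a ternary tree give $3^k$ pairwise anticommuting strings of weight $k$ [26]. Their squared expectations sum to at most one, so $\Delta\le3^{-k}$.

**Majorana monomials.** For fixed even $k$, Theorem II.1 of [27] states that the maximum over states of the mean of $\langle P\rangle^2$, over all monomials of degree $k$, is $\Theta_k(n^{-k/2})$. By (11), $\Gamma_D=\Omega_k(n^{k/4})$.

Conversely, choose a $2n\times2n$ antisymmetric matrix $A$ with off-diagonal entries $\pm1$ and $\|A\|=O(\sqrt n)$. A random choice has this property. Let $\rho$ be the Gaussian state with covariance matrix $A/\|A\|$. By Wick's theorem, the monomial on a set $S$ of size $2j$ has expectation $\pm\operatorname{Pf}(A_S)/\|A\|^j$. This Pfaffian is a sum of $(2j-1)!!$ signs, so it is an odd integer. Hence $\Gamma_D\le\|A\|^{k/2}=O_k(n^{k/4})$.

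**Mutually unbiased bases.** Let $\mathcal C$ consist of the non-identity strings in $K$ maximal commuting Pauli groups that pairwise intersect trivially, with $K^6\le d$. The uniform ensemble with one eigenstate of each group shows that $\Phi(\Gamma)\ge\varphi_D(\Gamma)/K$. Thus $\Gamma_D\le\max\{\sqrt K,K/D\}$.

For the converse, take $\pi$ uniform. The purity bound $\sum_{P\ne I}\langle P\rangle_\rho^2\le d-1$ gives $\Delta\le1/K$. Let $p_j$ be the outcome distribution of $\rho$ in the $j$-th eigenbasis, and let $|p_j|$ be its Euclidean norm. The mean of $\langle P\rangle_\rho^2$ over the candidates in group $j$ is $(d|p_j|^2-1)/(d-1)\le|p_j|^2$. So $\gamma\le\max_\rho\frac1K\sum_j|p_j|$.

Entries below $K^{-2}$ contribute at most $1/K$ to each $|p_j|$. The remaining entries belong to at most $K^3$ basis vectors in total, with pairwise overlaps at most $d^{-1/2}$. Their Gram matrix has norm at most $1+K^3/\sqrt d\le2$, so these entries sum to at most $2$. Thus $\gamma\le3/K$, and (11) gives $\Gamma_D\ge\max\{\sqrt K,K/(3D)\}$.

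**All strings.** The purity bound gives $\Delta\le1/(d+1)$. For a Haar-random state, $y=\langle P\rangle$ has $\mathbb Ey^2=1/(d+1)$ and $\mathbb Ey^4=3/((d+1)(d+3))$. By Hölder's inequality,
$$\gamma\ge\mathbb E|y|\ge\frac{(\mathbb Ey^2)^{3/2}}{(\mathbb Ey^4)^{1/2}}\ge\frac1{\sqrt{3(d+1)}}.$$
By (11), $\sqrt{d+1}\le\Gamma_D\le2.2\sqrt{d+1}$ for every $D$.
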